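# Minimax Transfer Learning under a Smooth Adjustment Function: Graph Dimension and Elbows in the $L_p$ Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible way to relate a target regression to $m$ source regressions on $[0,1]^d$ is to write $r^Q(x)=f(r^P(x),x)$ with an unknown adjustment function $f$. In this paper we ask what the smoothness of $f$ is worth. The sources are $\alpha$-Hölder, $f$ is $\beta$-Hölder with $\beta>\max(\alpha,1)$, the errors are Gaussian, and the design is random with a density bounded above and below. We determine the minimax $L_p$ risk for $1\le p<\infty$, up to constants in general and up to a logarithm at critical parameter values. One case is left open: a bounded range of $p>2$ when $m=1$, $d\ge2$ and $\alpha<1$. In $L_2$, the adjustment is learned as if it had $D$ variables, where $D=\min\{d/\alpha,\,d+m(1-\alpha)\}$ for $\alpha<1$ and $D=d$ otherwise. Thus $D$ is always smaller than $d+m$. Apart from the open case, the rate has two elbows in $p$ if $\alpha<\min(1,d/m)$, and one otherwise. At a fixed point, even exactly known sources do not improve the worst-case rate. Moreover, a target design fixed in advance incurs an additional error, whereas a design chosen from known sources removes the elbows.

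## 1 Introduction

### 1.1 Problem setup

A source regression can be useful without being close to the target. Lin and Li (2023) developed this idea under the name of seeming similarity. They adjust an estimate of the source function $r^P$ towards the target function $r^Q$ through the form

$$r^Q(x)=f(r^P(x),x),\qquad f(0,x)=0. \tag{1.1}$$

They study pointwise asymptotic normality when $f$ is linear in its first argument or has a finite basis expansion in it. They attribute the gain to $f$ being smoother than $r^Q$.

Smoothness determines a rate only together with a dimension. The function $f$ has more arguments than $r^Q$, but it is needed only on the graph of $r^P$. This suggests a first question:

- *When $f$ is only known to be smooth, how many variables does it have from the statistical point of view?*

The target sample can be spread very unevenly over that graph, even if the covariate is uniform. Few observations fall where the source moves quickly through a range of values. This suggests a second question:

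- *Does the gain hold throughout the covariate space, or only on average?*

We answer both through the minimax risk in $L_p$, in which a larger $p$ gives more weight to the places where transfer fails.

### 1.2 Our notion and contribution

Let $n$ be the target sample size. The results below assume Gaussian errors, $\alpha$-Hölder sources and a $\beta$-Hölder adjustment with $\beta>\max(\alpha,1)$. Logarithmic factors at critical parameter values are specified in Section 2.

*a) Graph dimension.* Under random design, the $L_2$ cost of learning the adjustment is $n^{-\beta/(2\beta+D)}$, with $D$ as in the abstract. For a scalar covariate and one source with $\alpha<1$, we have $D=2-\alpha$. However many sources are used, $D$ is at most $d/\min(\alpha,1)$.

*b) Three regimes.* For $\alpha<\min(1,d/m)$, the $L_p$ rate under random design changes at two explicit values $p_1<p_2$. The hardest sources in the three regimes are rough everywhere, terraced, and flat except for one spike. Our bounds match except when $m=1$, $d\ge2$, $\alpha<1$ and $p_1<p<p_2$. In particular, they determine every exponent for a scalar covariate, the setting of Lin and Li.

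*c) The role of the design.* Every target design fixed in advance incurs an error of order at least $n^{-\alpha/d}$, which can be polynomially larger than the risk under random design. If the sources are known and guide the design, the exponent $\beta/(2\beta+D)$ holds for every finite $p$.

### 1.3 Review of related work

Du et al. (2017) bound the $L_2$ risk when the target is a known transformation of the source and of an unknown smooth function of $x$. Cai and Pu (2024) and Lin and Reimherr (2024) obtain minimax $L_2$ rates for additive relations between source and target.

The closest work is Chai et al. (2026), who use the source function as an extra input to an unknown function, as in (1.1). They treat high-dimensional factor models and hierarchical classes whose components have smoothness at least one. For a $\beta$-Hölder adjustment with $d+1$ inputs, their $L_2$ upper bound has exponent $\beta/(2\beta+d+1)$. On the class studied here we obtain the strictly larger exponent $\beta/(2\beta+D)$. Halconruy et al. (2026) fit locally affine functions of the source under $L_2$ loss. They assume nondegenerate local Gram matrices and local sample counts of $(d+1)$-dimensional order. We make no such assumptions, and the elbows arise from sources whose local designs degenerate.

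Regression rates governed by an intrinsic dimension are well known (Kpotufe, 2009; Nakada and Imaizumi, 2020), and the formula for $D$ is classical for random Hölder graphs (Kahane, 1985). For a known source and $p=2$, our upper bound is what these two ideas suggest. The main work lies in the range $p>2$.

Juditsky et al. (2009) and Schmidt-Hieber (2020) note that $L_2$ and $L_\infty$ rates can differ polynomially for composite functions. Gaïffas (2005) studies pointwise rates under degenerate designs. An elbow in $p$ is familiar for Besov classes (Donoho et al., 1995), where it comes from inhomogeneous smoothness. Here all the classes are Hölder balls. To our knowledge, the $L_p$ rates for (1.1) and their dependence on the design are new.

### 1.4 Article structure

Section 2 gives the models, the estimator and the minimax rates. Section 3 treats source-guided designs and artificial sources. Section 4 evaluates the exponents in examples, and Section 5 concludes. All proofs are in the Supplement Material.

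## 2 Methodology for smoothly adjusted nonparametric models

### 2.1 Models

Let $I=[0,1]^d$, and let $|\cdot|$ be the maximum norm. We observe two independent samples,

$$\text{(P-model)}\quad Y_i^P=r^P(X_i^P)+\varepsilon_i^P\in\mathbb R^m,\qquad i=1,\dots,n^P,$$

$$\text{(Q-model)}\quad Y_i=r^Q(X_i)+\varepsilon_i\in\mathbb R,\qquad i=1,\dots,n.$$

The components of $r^P$ are the $m$ sources. All error components are independent standard normal variables, independent of the designs.

The Hölder ball $\mathcal H^s(L)$ consists of the functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For vector functions this is required of each component. We use the following conditions.

- **C1.** Relation (1.1) holds with $r^P\in\mathcal H^\alpha(L)$ on $I$ and $f\in\mathcal H^\beta(L)$ on $\mathbb R^{m+d}$, where $\alpha>0$ and $\beta>\max(\alpha,1)$.
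- **C2** (random design). The $X_i$ are i.i.d. with a density taking values in $[1/B,B]$ on $I$.
- **C2′** (fixed design). The $X_i$ are the centres of a partition of $I$ into $n$ congruent cubes.

The source design may be of either type. For given designs and $1\le p<\infty$, put

$$R_p=\inf_{\widehat r}\ \sup_{(r^P,f)\text{ satisfying C1}}\big(\mathbb E\|\widehat r-r^Q\|_{L_p(I)}^p\big)^{1/p}.$$

We allow $0\le n^P\le\infty$, where $n^P=\infty$ means that $r^P$ is known. All statements are for sufficiently large $n$. The constants $c,C>0$ depend only on $d,m,\alpha,\beta,L,B,p$.

Set

$$a=\min(\alpha,1),\qquad \Delta=d/a,\qquad D=\min\{\Delta,\ d+m(1-a)\},$$

and let $e(p)=\min(e_1,e_2,e_3)$, where

$$e_1=\frac{\beta}{2\beta+D},\qquad e_2=\frac{\beta+(\Delta-D)/p}{2\beta+\Delta},\qquad e_3=\frac{\alpha+d/p}{2\alpha+d}. \tag{2.1}$$

Define also

$$p_1=2+\frac D\beta,\qquad p_2=2+\frac{D(2\alpha+d)}{d(\beta-1)}.$$

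For $\alpha\le1$, the exponent $e(p)$ equals $e_1$ on $[1,p_1]$, $e_2$ on $[p_1,p_2]$ and $e_3$ on $[p_2,\infty)$. These are three different regimes exactly when $D<\Delta$, that is, when $\alpha<\min(1,d/m)$. Otherwise $e_1=e_2$. For $\alpha\ge1$, the only elbow is at $p=(2\beta+d)/(\beta-\alpha)$.

Finally, let $\overline\psi_p=\underline\psi_p=n^{-e(p)}$, with two modifications at critical values:

- If $\alpha\le1$ and $p\in\{p_1,p_2\}$, multiply $\overline\psi_p$ by $(\log n)^{1/p}$.
- If $\alpha<1$ and $m\alpha=d$, multiply $\underline\psi_p$ by $(\log n)^{-e_1}$.

### 2.2 The source-function weighted estimator

Let $g\in\mathcal H^\alpha(L)$ be a pilot for $r^P$, and let $\delta(\cdot)\ge0$ be a tolerance for the error caused by using it. Write

$$\mathcal F_g=\{x\mapsto f(g(x),x):f\in\mathcal H^\beta(L)\}.$$

At a point $x$, choose weights $w(x)\in\mathbb R^n$ attaining

$$\omega(x)=\min_{w}\Big\{\sup_{F\in\mathcal F_g}\Big|F(x)-\sum_iw_iF(X_i)\Big|+\sum_i|w_i|\,\delta(X_i)+\|w\|_2\Big\}, \tag{2.2}$$

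taking the minimizer of least Euclidean norm. The three terms account for the bias, the pilot error and the noise. The estimator is

$$\widehat r^Q(x)=\sum_{i=1}^n w_i(x)Y_i. \tag{2.3}$$

As in Lin and Li (2023), the source function determines the weights of the target responses. The convex criterion (2.2) is the optimal recovery criterion of Donoho (1994). It uses neither $p$ nor the design density.

**Theorem 2.1.** *Assume C1. Let $g\in\mathcal H^\alpha(L)$ be nonrandom, and let $\delta\ge mL\|g-r^P\|_\infty$ be a constant. Under C2, for every $1\le p<\infty$,*

$$\big(\mathbb E\|\widehat r^Q-r^Q\|_p^p\big)^{1/p}\le C(\delta+\overline\psi_p).$$

*Under C2′, the same bound holds with the additional term $Cn^{-\alpha/d}$.*

For a pilot computed from the source sample, the theorem applies conditionally on that sample.

### 2.3 The rates for random design models

The matching lower bound needs one more condition.

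- **C3.** It is not the case that $m=1$, $d\ge2$, $\alpha<1$ and $p_1<p<p_2$ all hold.

**Theorem 2.2.** *Assume C1 and C2, and let $1\le p<\infty$. Then*

$$R_p\le C\big\{(n^P+n)^{-\alpha/(2\alpha+d)}+\overline\psi_p\big\}.$$

*If C3 holds, then also*

$$R_p\ge c\big\{(n^P+n)^{-\alpha/(2\alpha+d)}+\underline\psi_p\big\}.$$

*If C3 fails, the lower bound holds with $\Delta$ replaced by $d-1+1/\alpha$ in the formula for $e_2$.*

**Remark 2.1.** Each exponent in (2.1) comes from a different kind of source.

1. For $e_1$, the graph spreads the sample evenly over $H^{-D}$ boxes of side $H$.
2. For $e_2$, the graph visits as many boxes, but it passes through a fixed fraction of them as quickly as Hölder continuity allows. Each of those receives only about $nH^\Delta$ observations.
3. For $e_3$, the source is constant apart from one spike. The derivative of $f$ in its first argument can then be learned only inside the spike.

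Without source data the exponent is $\alpha/(2\alpha+d)$. Since $e(p)$ exceeds this value, a sufficiently large source sample improves the rate for every finite $p$. The improvement vanishes as $p\to\infty$, and there is none at a fixed point.

**Corollary 2.3.** *Assume C1 and either C2 or C2′. For every $x_0\in I$ and $0\le n^P\le\infty$,*

$$\inf_{\widehat r}\sup_{(r^P,f)}\mathbb E|\widehat r(x_0)-r^Q(x_0)|\asymp n^{-\alpha/(2\alpha+d)}.$$

**Remark 2.2.** In all our lower bounds, the sources and the target are bounded below by a positive constant. The non-orthogonality condition of Lin and Li therefore does not change these rates.

**Remark 2.3.** One may take for $g$ a local polynomial estimate projected onto $\mathcal H^\alpha(L)$ in the supremum norm, with $\delta=C(\log n^P/n^P)^{\alpha/(2\alpha+d)}$. This gives an explicit procedure at the cost of a logarithm in the source term. Theorem 2.2 removes that logarithm by a minimax argument, which is not constructive.

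### 2.4 The rates for fixed design models

**Theorem 2.4.** *Assume C1 and C2′, and let $1\le p<\infty$. Then*

$$R_p\le C\big\{(n^P+n)^{-\alpha/(2\alpha+d)}+\overline\psi_p+n^{-\alpha/d}\big\}.$$

*Under C3, the reverse inequality holds with $c$ and $\underline\psi_p$ in place of $C$ and $\overline\psi_p$. Moreover, under C1, every deterministic target design that does not depend on the source has $R_p\ge cn^{-\alpha/d}$, even if $n^P=\infty$.*

Thus, for known sources with $\alpha/d<e(p)$, every design fixed in advance is polynomially worse than random sampling. The reason is that a source can be constant on the design points and vary between them.

## 3 Extensions

The exponents $e_2$ and $e_3$ come from poorly sampled parts of the graph. These parts can be located before any target response is collected.

**Theorem 3.1.** *Assume C1, and let $1\le p<\infty$. For every pilot $g\in\mathcal H^\alpha(L)$ there are $n$ target design points, with repetitions, and a linear estimator, both constructed from $g$, such that*

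$$\sup_{x\in I}\big(\mathbb E|\widehat r(x)-r^Q(x)|^p\big)^{1/p}\le C\big(\|g-r^P\|_\infty+n^{-e_1}\big).$$

*Conversely, suppose that $r^P$ is known and that the target design is any function of $r^P$. Then the minimax $L_p$ risk is at least $cn^{-e_1}$, with $n\log n$ in place of $n$ if $\alpha<1$ and $m\alpha=d$.*

Lin and Li also consider artificial sources. The next statement shows that these can make the adjustment arbitrarily smooth for all targets at once.

**Proposition 3.2.** *Let $0<s\le1<\beta$ and $\alpha=s/\beta$. There are $m>d/\alpha$, $L>0$ and one function $r^P:I\to\mathbb R^m$ such that every $r^Q\in\mathcal H^s(1)$ satisfies C1 with this source.*

Such a source carries no information about the target. Accordingly, $D=d\beta/s$ and $e_1=s/(2s+d)$, the usual exponent for $\mathcal H^s(1)$. The extra smoothness is cancelled exactly by the extra dimension.

## 4 Numerical illustration

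The table evaluates the exponents for $d=m=1$, $\beta=2$ and a known source. Its entries come from the theorems, not from simulation. Larger exponents mean faster convergence.

| $\alpha$ | $D$ | Elbows, random design | No source | Random, $p=2$ | Random, $p=4$ | Random, $p=8$ | Grid, $p=2$ |
|---|---|---|---|---|---|---|---|
| $1/4$ | $7/4$ | $23/8,\ 37/8$ | $1/6$ | $8/23$ | $41/128$ | $1/4$ | $1/4$ |
| $1/2$ | $3/2$ | $11/4,\ 5$ | $1/4$ | $4/11$ | $17/48$ | $5/16$ | $4/11$ |
| $1$ | $1$ | $5$ | $1/3$ | $2/5$ | $2/5$ | $3/8$ | $2/5$ |

Treating $f$ as an ordinary bivariate regression function would give the $L_2$ exponent $1/3$. The exponent under random design is larger in every row.

## 5 Conclusions and future works

Under C1, the value of a smooth adjustment depends on the graph of the sources. Its dimension determines the $L_2$ rate. The distribution of the target sample over it determines the rates in stronger norms.

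Two gaps remain. The exponent is undetermined when C3 fails, although our bounds show that the first elbow is at $p_1$ in that case too. We have also not determined whether the logarithms at critical values are necessary. In addition, the procedures use $\alpha$, $\beta$ and $L$, so adaptation to these parameters is a further problem.

# Supplement Material

Throughout, $G(x)=(g(x),x)$, $\ell=\lceil\beta\rceil-1$ and $q=p+1$. A *polynomial* has degree at most $\ell$, and $k_0$ is the dimension of the space of polynomials in $m+d$ variables. An *$H$-box* is a half-open cube of the grid of side $H$ in $\mathbb R^{m+d}$.

We use the minimax theorem of Fan (1953) in the following form. If a real function is continuous and concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the maximum over the first and the infimum over the second can be interchanged.

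## S.1 Smoothness of the adjustment function along the graph

**Lemma S.1.** *Let $g\in\mathcal H^\alpha(L)$, $f\in\mathcal H^\beta(L)$ and $0<H\le1$. Let $J\subset I$ be a cube of side $h$.*

*(i) The set $G(I)$ meets at most $CH^{-D}$ $H$-boxes.*

*(ii) On $J$, the function $f\circ G$ is uniformly within $Ch^\alpha$ of a polynomial.*

*(iii) Suppose that $h^a\le H$, and let $T$ be the Taylor polynomial of $f$ of degree $\ell$ at the centre $z$ of an $H$-box meeting $G(J)$. On $J$, the function $(f-T)\circ G$ is uniformly within $C(H^{\beta-1}h^\alpha+h^\beta)$ of a polynomial.*

*Proof.* We have $|G(x)-G(y)|\le C|x-y|^a$. The image of a cube of side $H$ thus meets at most $CH^{-m(1-a)}$ boxes. The image of a cube of side $H^{1/a}$ meets at most $C$ boxes. Covering $I$ by cubes of either size gives (i).

Let $\pi$ be the Taylor polynomial of $g$ of degree $\lceil\alpha\rceil-1$ at the centre of $J$. On $J$ its derivatives are bounded, and $|g-\pi|\le Ch^\alpha$. For $\rho=f$ or $\rho=f-T$, the function $y\mapsto\rho(\pi(y),y)$ belongs to $\mathcal H^\beta(C)$ on $J$. It is therefore within $Ch^\beta$ of a polynomial. Also,

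$$|\rho(G(y))-\rho(\pi(y),y)|\le Ch^\alpha\sup|\nabla\rho|,$$

where the supremum is over the segment joining the two arguments.

For $\rho=f$ the gradient is bounded, which gives (ii). In (iii), the segment lies within $CH$ of $z$, where $|\nabla(f-T)|\le CH^{\beta-1}$. $\square$

## S.2 Regularity of the designs

For an integer $1/h$, partition $I$ into cubes of side $h$. Call $x_1,\dots,x_n$ *$h$-regular* if the following hold for a constant $C_0$:

- Each cube contains at most $C_0nh^d$ of the points.
- There are weights with $|W_j(y)|\le C_0/(nh^d)$, vanishing unless $x_j$ and $y$ lie in the same cube, such that the operator $SF(y)=\sum_jW_j(y)F(x_j)$ reproduces polynomials.

**Lemma S.2.** *For a suitable $C_0$, the design C2′ is $h$-regular whenever $nh^d\ge C$, and the design C2 is $h$-regular with probability at least $1-Ch^{-d}\exp(-cnh^d)$.*

*Proof.* Let $U$ be the vector of monomials in the coordinates that rescale a cube $J$ to $I$. Put $M_J=(nh^d)^{-1}\sum_{x_j\in J}U(x_j)U(x_j)^\top$, and use the least squares weights

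$$W_j(y)=(nh^d)^{-1}U(y)^\top M_J^{-1}U(x_j).$$

It suffices that the eigenvalues of every $M_J$ lie in a fixed interval $[c,C]$. Under C2′, the matrix $M_J$ is a Riemann sum for the positive definite matrix $\int_IUU^\top$. Under C2, its mean lies between $1/B$ and $B$ times that matrix. Bernstein's inequality for each entry and a union bound finish the proof. $\square$

Suppose that a bounded regression function $r$ is within $Ch^\alpha$ of a polynomial on every cube of side $h$. Take $h\asymp n^{-1/(2\alpha+d)}$ and $\widetilde r(y)=\sum_jW_j(y)Y_j$, with $\widetilde r=0$ if the design is not regular. On a regular design the bias is at most $Ch^\alpha$ and the variance is at most $C/(nh^d)$. Hence

$$\sup_y\mathbb E|\widetilde r(y)-r(y)|^q\le Cn^{-q\alpha/(2\alpha+d)}. \tag{S.1}$$

This applies to $r^Q$ by Lemma S.1(ii). It applies to $r^P$ with $n^P$ in place of $n$.

## S.3 Proofs of the upper bounds

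The first lemma is the usual duality of optimal recovery.

**Lemma S.3.** *The value of (2.2) is*

$$\omega(x)=\max\Big\{F(x):F\in\mathcal F_g,\ \sum_i\big(|F(X_i)|-\delta(X_i)\big)_+^2\le1\Big\}.$$

*Proof.* The set $\mathcal F_g$ is convex and symmetric, and it is compact in the supremum norm. The expression in braces in (2.2) is the maximum of

$$F(x)-\sum_iw_i\{F(X_i)-b_i-z_i\}$$

over $F\in\mathcal F_g$, $|b_i|\le\delta(X_i)$ and $\|z\|_2\le1$. Interchange this maximum with the infimum over $w$. The infimum is $-\infty$ unless $F(X_i)=b_i+z_i$ for all $i$. Such $b$ and $z$ exist exactly when the stated constraint holds. $\square$

The main step is to count the points at which $\omega$ can be large. Fix points $x_1,\dots,x_n$, numbers $\delta_j\ge0$ and a level $0<A\le L$. Call an index $i$ *exposed* if there is a *witness* $F_i=f_i\circ G\in\mathcal F_g$ with

$$F_i(x_i)=A,\qquad \sum_j\big(|F_i(x_j)|-\delta_j\big)_+^2\le1+L^2.$$

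Let $\Phi(A)$ be the fraction of exposed indices. The extraction of an almost diagonal family of witnesses below is in the spirit of the bounds on disagreement coefficients in Foster et al. (2021).

**Lemma S.4.** *There is a constant $0<\eta\le1/L$ such that, for $0<H\le1$,*

$$\Phi(A)\le \frac{C}{nA^q}\sum_j\delta_j^q+\frac{C}{nA^2H^D} \tag{S.2}$$

*in each of the following cases:*

*(i) $H^\beta\le\eta A$.*

*(ii) The design is $h$-regular, $h^a\le H$, and each of $(nh^d)^{-1/2}$, $h^\beta$ and $H^{\beta-1}h^\alpha$ is at most $\eta A$.*

*The second term of (S.2) can be omitted in the following case:*

*(iii) The design is $h$-regular, and both $(nh^d)^{-1/2}$ and $h^\alpha$ are at most $\eta A$.*

*Proof. Step 1: discarding large tolerances.* Discard the indices with $\delta_j>A/16$. In cases (ii) and (iii), also discard those with $\sum_k|W_k(x_j)|\delta_k>A/16$. The matrix $(|W_k(x_j)|)$ has row and column sums at most $C_0^2$, so it is bounded on $\ell_q$. By Markov's inequality, the discarded fraction is at most the first term of (S.2).

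In cases (ii) and (iii), the Cauchy–Schwarz inequality gives, for every witness and every retained $j$,

$$|SF_i(x_j)|\le A/16+C(nh^d)^{-1/2}\le A/16+C\eta A. \tag{S.3}$$

In case (iii), Lemma S.1(ii) gives $|F_i-SF_i|\le C\eta A$. For small $\eta$, no retained index is then exposed. This proves case (iii).

*Step 2: finite-dimensional approximation.* Fix an $H$-box, and let $\mathcal I$ be the set of retained exposed indices $i$ with $G(x_i)$ in it. Let $T_i$ be the Taylor polynomial of $f_i$ at its centre. Put

$$v_i=T_i\circ G\quad\text{in case (i)},\qquad v_i=(1-S)(T_i\circ G)\quad\text{in case (ii)}.$$

In each case the $v_i$ lie in one linear space of dimension at most $k_0$. For small $\eta$,

$$|F_i(x_j)-v_i(x_j)|\le A/8\qquad(i,j\in\mathcal I). \tag{S.4}$$

In case (i) this is Taylor's theorem. In case (ii) it follows from (S.3), Lemma S.1(iii) and the identity

$$F_i-v_i=SF_i+(1-S)\big((f_i-T_i)\circ G\big).$$

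*Step 3: packing.* For each $i\in\mathcal I$, at most $M=256(1+L^2)/A^2$ indices $j\in\mathcal I$ satisfy $|F_i(x_j)|>A/8$. Join distinct $i,j$ if $|F_i(x_j)|>A/8$ or $|F_j(x_i)|>A/8$. This graph has average degree at most $2M$. By Turán's theorem it has an independent set $\mathcal I'$ with $|\mathcal I'|\ge|\mathcal I|/(2M+1)$.

By (S.4), the vectors $(v_i(x_j))_{j\in\mathcal I'}$, for $i\in\mathcal I'$, have maximum norm at most $9A/8$ and mutual distances at least $5A/8$. They lie in a space of dimension at most $k_0$, so a comparison of volumes gives $|\mathcal I'|\le5^{k_0}$. Therefore $|\mathcal I|\le C/A^2$. Summing over the boxes with Lemma S.1(i) proves (S.2). $\square$

Let $\lambda$ be the law of $X_1$ under C2, and the empirical measure of the design under C2′.

**Lemma S.5.** *For nonrandom $g\in\mathcal H^\alpha(L)$ and a nonrandom bounded Borel function $\delta\ge0$,*

$$\big(\mathbb E\|\omega\|_p^p\big)^{1/p}\le C\big(\|\delta\|_{L_q(\lambda)}+\overline\psi_p\big)$$

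*under C2. Under C2′, the same holds with the additional term $Cn^{-\alpha/d}$.*

*Proof. Step 1: reduction to $\Phi$.* By Lemma S.3, $0\le\omega\le L$. Under C2 we use a leave-one-out argument, as in Haussler et al. (1994). Draw a further point $X_0$ from $\lambda$. If $\omega(X_0)>A$, multiply the maximizer in Lemma S.3 by $A/\omega(X_0)$. The result is a witness for index $0$ in the design $X_0,\dots,X_n$, with $\delta_j=\delta(X_j)$. By exchangeability, $\mathbb P\{\omega(X_0)>A\}\le\mathbb E\Phi(A)$, where $\Phi$ refers to these $n+1$ points. Thus

$$\mathbb E\|\omega\|_p^p\le C\int_0^LA^{p-1}\,\mathbb E\Phi(A)\,dA. \tag{S.5}$$

The difference between $n$ and $n+1$ affects only constants below.

Under C2′, every $x$ lies in a cube $J\subset I$ made of $(\ell+1)^d$ design cells. Tensor product interpolation and Lemma S.1(ii) give

$$|F(x)|\le C\max_{X_i\in J}|F(X_i)|+Cn^{-\alpha/d}\qquad(F\in\mathcal F_g).$$

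Lemma S.3 then yields $\|\omega\|_p^p\le Cn^{-1}\sum_i\omega(X_i)^p+Cn^{-p\alpha/d}$. An index with $\omega(X_i)>A$ is exposed. So (S.5) holds with the additional term $Cn^{-p\alpha/d}$.

*Step 2: the tail bound.* Define

$$A_1=n^{-\beta/(2\beta+D)}\ \le\ A_2=n^{-\beta/(2\beta+\Delta)}\ \le\ A_3=n^{-\alpha/(2\alpha+d)}.$$

We shall use the identities

$$(nA_2^2)^{-\beta/\Delta}=A_2,\qquad A^{-1}(nA^2)^{-\alpha/d}=(A_3/A)^{(2\alpha+d)/d}. \tag{S.6}$$

For a large constant $K$, we claim that

$$\mathbb E\Phi(A)\le C\big\{A^{-q}\|\delta\|_{L_q(\lambda)}^q+\Psi(A)+n^{-p}\big\}, \tag{S.7}$$

where

$$\Psi(A)=\begin{cases}n^{-1}A^{-p_1},&A\le KA_2,\\ n^{-1}A^{-2}(A_3/A)^{p_2-2},&KA_2<A\le KA_3,\\ 0,&A>KA_3.\end{cases}$$

In the first range, use Lemma S.4(i) with $H=(\eta A)^{1/\beta}$. In the third, use Lemma S.4(iii) with $h\asymp n^{-1/(2\alpha+d)}$.

In the middle range, choose an integer $1/h$ with $(\eta A)^{-2}\le nh^d\le2^d(\eta A)^{-2}$, and put

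$$H=\min\big\{1,(\eta A/h^\alpha)^{1/(\beta-1)}\big\}.$$

By (S.6), $h^{a\beta}\le CA_2\le\eta A$ once $K$ is large. It follows that $h^\beta\le\eta A$ and

$$\eta A/h^\alpha\ge h^{a\beta-\alpha}\ge h^{a(\beta-1)}.$$

Thus $H\ge h^a$, and Lemma S.4(ii) applies on a regular design. By (S.6) again, $H^{-D}\le C(A_3/A)^{p_2-2}$.

In the last two ranges, $nh^d\ge cA_3^{-2}$ grows as a power of $n$. By Lemma S.2, the design fails to be regular with probability at most $Cn^{-p}$. This proves (S.7).

*Step 3: integration.* Insert (S.7) into (S.5), using also $\Phi\le1$. Since $q>p$, the first term contributes at most $C\|\delta\|_{L_q(\lambda)}^p$. The term $n^{-p}$ is negligible.

For $p\ne p_1$, the first range of $\Psi$ contributes at most

$$C\big(A_1^p+n^{-1}A_2^{p-p_1}\big)=C\big(n^{-pe_1}+n^{-pe_2}\big).$$

For $p=p_1$ there is a further factor $1+\log(A_2/A_1)$, which equals one if $\alpha>1$.

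For $p\ne p_2$, the middle range contributes at most a constant times the sum of the values of $n^{-1}A^{p-2}(A_3/A)^{p_2-2}$ at $A_3$ and $A_2$. By (S.6), these values are

$$n^{-pe_3}\qquad\text{and}\qquad n^{-pe_2}A_2^{\sigma},\qquad \sigma=\frac{D(\alpha/a-1)}{\beta(\beta-1)}\ge0.$$

For $p=p_2$, the contribution is at most $Cn^{-pe_2}A_2^\sigma\log n$. If $\alpha>1$, then $\sigma>0$ and the logarithm is absorbed. The contributions of $\Psi$ therefore sum to at most $C\overline\psi_p^{\,p}$. $\square$

*Proof of Theorem 2.1.* Write $r^Q=F+b$ with $F=f\circ G\in\mathcal F_g$. Then $|b|\le mL|g-r^P|$, and

$$\widehat r^Q(x)-r^Q(x)=\Big\{\sum_iw_iF(X_i)-F(x)\Big\}+\sum_iw_ib(X_i)-b(x)+\sum_iw_i\varepsilon_i. \tag{S.8}$$

Given the design, the $L_p$ norm of this random variable is at most $C\omega(x)+\delta$. Apply Lemma S.5. $\square$

*Proof of the upper bounds in Theorems 2.2 and 2.4.* If $n^P\le n$, use (S.1) for $r^Q$. If $n^P=\infty$, use Theorem 2.1 with $g=r^P$ and $\delta=0$.

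Otherwise put $\tau=(n^P)^{-\alpha/(2\alpha+d)}$, and let $\bar\lambda$ be the sum of $\lambda$ and Lebesgue measure. Fix a finite $\tau$-net of $\mathcal H^\alpha(L)$ in the supremum norm. Let $g$ be the member of this net closest in $L_q(\bar\lambda)$ to the source estimator in (S.1). Then, uniformly under C1,

$$\mathbb E\|g-r^P\|_{L_q(\bar\lambda)}^q\le C\tau^q.$$

Fix any prior on $(r^P,f)$, and let $\mathcal D^P$ be the source sample. Under the resulting joint law, define

$$\delta(x)=mL\,\big\{\mathbb E\big[|g(x)-r^P(x)|^q\mid\mathcal D^P\big]\big\}^{1/q}.$$

This function depends only on $\mathcal D^P$, and $\mathbb E\|\delta\|_{L_q(\bar\lambda)}^q\le C\tau^q$. Use $g$ and $\delta$ in (2.2).

The target design and errors are independent of $(r^P,f,\mathcal D^P)$. Condition on $\mathcal D^P$ and on the target design, so that the weights are fixed. Minkowski's inequality bounds the conditional $L_p$ norm of (S.8) by $C\omega(x)+\delta(x)$. Lemma S.5, applied given $\mathcal D^P$, now bounds the Bayes risk for the loss $\|\cdot\|_p^p$ by $C(\tau+\overline\psi_p)^p$. Under C2′, add $n^{-\alpha/d}$ inside the parentheses. The constant does not depend on the prior, and truncating the estimator to $[-L,L]$ does not increase its risk.

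The parameter set is compact under locally uniform convergence, so the priors form a weakly compact convex set. For estimators bounded by $L$, the risk is convex in the estimator. It is continuous in the parameter, because the law of the data is continuous in total variation. The minimax theorem therefore gives the same bound for $R_p^p$. $\square$

## S.4 Proofs of the lower bounds

We first dispose of the normalizations. Let $g\in\mathcal H^\alpha(C)$, and let either $f_0\in\mathcal H^\beta(C)$ or $f_0(u,x)=\pm u_1$. Let $u_0=(L/2,\dots,L/2)$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[L/4,3L/4]^m$ and $\chi(0)=0$. Put

$$r^P=u_0+c_1g,\qquad f(u,x)=c_2\chi(u)\big\{2C+f_0\big((u-u_0)/c_1,x\big)\big\}.$$

If $c_1$ and then $c_2$ are small enough, C1 holds, the sources are at least $L/4$, and $r^Q=c_2(2C+f_0\circ G)\ge c_2C$. This transformation multiplies distances between targets by $c_2$ and does not increase Kullback–Leibler divergences. We may therefore work with the source $g$ and the target $f_0\circ G$. This also justifies Remark 2.2.

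The next lemma is a form of Assouad's lemma.

**Lemma S.6.** *Let the functions $\phi_k$ have disjoint supports. Suppose that for every sign vector $\theta$ there is a model as above with target $\sum_k\theta_k\phi_k$. Suppose also that the divergence between models differing only in $\theta_k$ is at most $\kappa_k$. Then*

$$R_p^p\ge c\sum_k\exp(-\kappa_k)\,\|\phi_k\|_p^p.$$

*If the source does not depend on $\theta$, one may take $\kappa_k=2\,\mathbb E\sum_i\phi_k(X_i)^2$, also when $n^P=\infty$.*

*Proof.* Average the risk over $\theta$. On the support of $\phi_k$, pair the sign vectors that differ only in position $k$. Use $|t-\phi|^p+|t+\phi|^p\ge2|\phi|^p$ and $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ (Tsybakov, 2009, Lemma 2.6). The last statement is the formula for the divergence between Gaussian laws. $\square$

In each dimension, fix a smooth function $0\le\zeta\le1$ that equals one on $\{|z|\le1/2\}$ and has support in $\{|z|<1\}$. For a cube $J$ with centre $x_J$ and side $s$, put $\zeta_J(x)=\zeta(2(x-x_J)/s)$. Write $J/2$ and $J/4$ for the concentric cubes of sides $s/2$ and $s/4$. We use two elementary facts.

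**(F1)** Suppose that the open balls with centres $z_k$ and common radius $\rho\in[H/4,H]$ are disjoint, where $H\le1$. Then $H^\beta\sum_k\theta_k\zeta((\cdot-z_k)/\rho)\in\mathcal H^\beta(C)$ for all signs $\theta_k$. So, for any $g\in\mathcal H^\alpha(C)$, Lemma S.6 applies to

$$\phi_k=H^\beta\zeta\big((G-z_k)/\rho\big).$$

**(F2)** Let $\alpha<1$, and let $s_j\le1$ decrease geometrically with a fixed ratio. If $\|g_j\|_\infty\le Cs_j^\alpha$ and $\mathrm{Lip}(g_j)\le Cs_j^{\alpha-1}$, then $\sum_jg_j\in\mathcal H^\alpha(C')$. Indeed, $\sum_j\min(s_j^\alpha,ts_j^{\alpha-1})\le C't^\alpha$ for $t>0$.

**Lemma S.7** (bumps in the source). *Under C2 or C2′,*

$$R_p\ge c\,(n^P+n)^{-\alpha/(2\alpha+d)}\qquad\text{and}\qquad R_p\ge cn^{-e_3}.$$

*For every deterministic target design not depending on the source, $R_p\ge cn^{-\alpha/d}$.*

*Proof.* Only the first component $g_1$ of $g$ is nonzero in these constructions.

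For the first bound, let $n^P<\infty$, and partition $I$ into cubes of side $h\asymp(n^P+n)^{-1/(2\alpha+d)}$. Take $g_1=h^\alpha\sum_J\theta_J\zeta_J$ and $f_0=u_1$. The divergence $\kappa_J$ is at most $2h^{2\alpha}$ times the expected number of points of both samples in $J$. Its average over $J$ is bounded. Lemma S.6 and Jensen's inequality give $R_p\ge ch^\alpha$.

For the second bound, take one cube $J\subset I$ of side $h=n^{-1/(2\alpha+d)}$, with $g_1=h^\alpha\zeta_J$ and $f_0=\pm u_1$. The divergence is at most $Cnh^{2\alpha+d}=C$. Hence $R_p\ge ch^{\alpha+d/p}=cn^{-e_3}$.

For the third bound, partition $I$ into at least $2n$ cubes of side $h\asymp n^{-1/d}$. At least half of them have no design point in their interior. Let $g_1$ be the sum of $h^\alpha\zeta_J$ over these cubes, and take $f_0=\pm u_1$. The two models give the same law, so $R_p\ge ch^\alpha$. $\square$

**Lemma S.8** (rough sources). *For every target design, even one chosen as a function of the source, $R_p\ge cn^{-e_1}$. If $\alpha<1$ and $m\alpha=d$, replace $n$ by $n\log n$.*

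*Proof.* For small $H$, let $\nu=H^D$, multiplied by $\log(1/H)$ in the critical case. We first find $g\in\mathcal H^\alpha(C)$ with

$$\int_I\int_I\mathbf 1\{|G(x)-G(y)|\le H\}\,dx\,dy\le C\nu. \tag{S.9}$$

For $\alpha\ge1$, take $g=0$. For $\alpha<1$, let the $\xi_{jk}$ be independent and uniform on $[-1,1]^m$, and put

$$g(x)=\sum_{j\ge0}2^{-j\alpha}\sum_{k\in\mathbb Z^d}\xi_{jk}\,\zeta(2^jx-k).$$

Every realization belongs to $\mathcal H^\alpha(C)$, by (F2). For $x\ne y$, choose $j$ with $2\le2^j|x-y|<4$, and choose $k$ nearest to $2^jx$. Then $g(x)-g(y)$ is $2^{-j\alpha}\xi_{jk}$ plus a vector independent of $\xi_{jk}$. The expectation of the left side of (S.9) is therefore at most

$$C\int_{|v|\le H}\min\{1,(H/|v|^\alpha)^m\}\,dv\le CH^{d/\alpha}+CH^m\int_{H^{1/\alpha}}^Ht^{d-1-m\alpha}\,dt\le C\nu.$$

Fix a realization satisfying (S.9).

Let $\mu$ be the image of Lebesgue measure on $I$ under $G$. By (S.9) and Markov's inequality, the $H$-boxes of mass at most $2C\nu$ have total mass at least $1/2$. Split these boxes into $2^{m+d}$ classes by the parities of their indices. One class has masses $\mu_k\le2C\nu$ with $\sum_k\mu_k\ge c$. The open balls of radius $H$ about the centres of its boxes are disjoint.

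Apply (F1) with $\rho=H$. Then $\|\phi_k\|_p^p\ge H^{\beta p}\mu_k$, and for any design $\sum_k\kappa_k\le2nH^{2\beta}$. Choose $H$ with $n\nu H^{2\beta}\asymp1$, so that $\sum_k\mu_k\kappa_k\le C$. Lemma S.6 and Jensen's inequality give $R_p\ge cH^\beta$. $\square$

**Lemma S.9** (terraced sources). *Let $\alpha<\min(1,d/m)$. If $d=1$ or $m\ge2$, then $R_p\ge cn^{-e_2}$ under C2 or C2′. If $m=1$ and $d\ge2$, the same holds under C2 with $\Delta$ replaced by $d-1+1/\alpha$.*

*Proof.* Here $D=d+m(1-\alpha)$. Let $H$ be small, and put $s=H^{1/\alpha}$.

*One source.* Let $N=\lfloor H^{\alpha-1}\rfloor$. Since $\alpha+1/\alpha\ge2$, we have $s\le H/N$. Define a continuous function $\gamma$ of period $4H$ as follows:

- On each *cliff* $[kH/N,\,kH/N+s]$, for $0\le k<N$, it rises linearly from $kH$ to $(k+1)H$.
- It is constant on the remaining intervals of $[0,2H]$.
- It falls linearly to zero on $[2H,3H]$ and vanishes on $[3H,4H]$.

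Its increment over a distance $t$ is at most $Ht/s$ if $t\le s$, at most $Nt+2H$ if $s\le t\le H$, and at most $NH$ if $t\ge H$. Each bound is at most $3t^\alpha$. Hence $g(x)=\gamma(x_1)$ belongs to $\mathcal H^\alpha(C)$.

Apply (F1) with $\rho=H/4$ and centres $(\gamma(t),t,x')$. Here $t$ runs over the midpoints of the cliffs in $[0,1]$, and $x'$ over the centres of the grid cubes of side $H$ in $[0,1]^{d-1}$. There are at least $cNH^{-d}\ge cH^{-D}$ such balls, and they are disjoint. The graph enters a ball only above the corresponding cliff.

Put $\Delta'=d-1+1/\alpha$. Each $\phi_k$ is supported on a set of volume at most $sH^{d-1}=H^{\Delta'}$, and equals $H^\beta$ on a set of volume at least $cH^{\Delta'}$. Choose $H$ with $nH^{2\beta+\Delta'}=1$. Then $\kappa_k\le C$ under C2. For $d=1$ this also holds under C2′, because a cliff is an interval of length $s\ge1/n$. Lemma S.6 gives

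$$R_p^p\ge cH^{\beta p+\Delta'-D}.$$

This is the claimed bound, and $\Delta'=\Delta$ when $d=1$.

*Several sources.* We use nested cubes in the manner of Kaufman (1979). Since $m<d/\alpha$, we can fix an integer $N\ge2$ with $N^m\le\lfloor N^{1/\alpha}/2\rfloor^d$. Let $k$ be the largest integer with $N^k\le H^{\alpha-1}$. Put $s_j=(N^{k-j}H)^{1/\alpha}$ for $0\le j\le k$, so that $s_0\le H$ and $s_k=s$.

Generation zero consists of at least $cH^{-d}$ cubes of side $s_0$ in $I$, at mutual distances at least $H$. For each cube $J$ of generation $j-1$, place $N^m$ non-overlapping cubes of side $s_j$ inside $J/2$. Label them bijectively by the vectors $v\in\{0,\dots,N-1\}^m$. Call the cubes of generation $k$ *leaves*. Their number is at least $cH^{-d}N^{mk}\ge cH^{-D}$.

For each label $v$, fix a Lipschitz path $\gamma_v:[0,1]\to\mathbb R^m$ from $0$ to $v$ along edges of the integer lattice. With $\mathbf 1=(1,\dots,1)$, define

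$$g=\sum_{j=1}^k\ \sum_{J\text{ of generation }j}N^{k-j}H\,\gamma_{v(J)}\circ\zeta_J\ +\ \frac H2\,\mathbf 1\sum_{J\text{ a leaf}}\zeta_{J/2}.$$

By (F2), $g\in\mathcal H^\alpha(C)$.

At any point, every nonzero term of the double sum except possibly the deepest belongs to $H\mathbb Z^m$. Outside the halves of the leaves, at most one coordinate of $g$ therefore lies outside $H\mathbb Z$. On the half of a leaf $J$,

$$g=u_J+(H/2)\,\zeta_{J/2}\,\mathbf 1,\qquad u_J\in H\mathbb Z^m.$$

By uniqueness of expansions in base $N$, the $u_J$ are distinct for leaves in the same cube of generation zero.

Apply (F1) with $\rho=H/4$ and centres $z_J=(u_J+(H/2)\mathbf 1,\,x_J)$. These balls are disjoint. In each of them, all $m\ge2$ source coordinates lie outside $H\mathbb Z$. The graph can thus enter the ball about $z_J$ only above the half of a leaf. That leaf must lie in the same cube of generation zero and have the same $u_J$, so it is $J$ itself.

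Consequently $\phi_J$ is supported in $J/2$ and equals $H^\beta$ on $J/4$. Choose $H$ with $nH^{2\beta+\Delta}=1$. Then $ns^d\ge1$, and $\kappa_J\le CH^{2\beta}ns^d=C$ under either design. Lemma S.6 gives

$$R_p^p\ge cH^{\beta p+\Delta-D}=cn^{-pe_2}.\qquad\square$$

*Proof of the lower bounds in Theorems 2.2 and 2.4.* Lemma S.7 gives the source term, the exponent $e_3$ and the fixed design term. Lemma S.8 gives $e_1$. The exponent $e_2$ is smaller than both $e_1$ and $e_3$ only when $\alpha<\min(1,d/m)$ and $p_1<p<p_2$. That case is covered by Lemma S.9. $\square$

*Proof of Corollary 2.3.* The upper bound is (S.1). For the lower bound, use the second construction of Lemma S.7, with the cube centred at $x_0$ and the functions restricted to $I$. The two targets differ by $2h^\alpha$ at $x_0$ and have bounded divergence. The two-point inequality in the proof of Lemma S.6 gives the result. $\square$

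## S.5 Proofs for the extensions

*Proof of Theorem 3.1.* The lower bound is Lemma S.8. For the upper bound, take $H=n^{-1/(2\beta+D)}$.

For each $H$-box meeting $G(I)$, let $E$ be the intersection of its closure with $G(I)$. The restrictions of polynomials to the compact set $E$ form a space of some dimension $k'\le k_0$. Fix a basis, and choose $k'$ points of $E$ maximizing the absolute determinant of the evaluation matrix (Fekete points). By Cramer's rule, the associated Lagrange functions are bounded by one on $E$.

By Lemma S.1(i), at most $CH^{-D}$ points are chosen in all. Observe the Q-model at least $cnH^D$ times at the covariate value of each. Estimate $r^Q(x)$ by interpolating the sample means belonging to the box that contains $G(x)$.

On that box, $f$ is within $CH^\beta$ of a polynomial, and $|r^Q-f\circ G|\le mL\|g-r^P\|_\infty$. The bias is thus at most $C(H^\beta+\|g-r^P\|_\infty)$. The stochastic error is normal with variance at most $C/(nH^D)=CH^{2\beta}$. $\square$

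*Proof of Proposition 3.2.* Since $0<\alpha<1$, the embedding theorem of Assouad (1983) gives an integer $m$ and a map $r^P:I\to\mathbb R^m$ with

$$c|x-y|^\alpha\le|r^P(x)-r^P(y)|\le C|x-y|^\alpha.$$

By appending constant coordinates, we may assume that $m>d/\alpha$ and $|r^P|\ge1$.

On the compact set $E=r^P(I)\cup\{0\}$, define $f(r^P(x))=r^Q(x)$ and $f(0)=0$. Since $s=\alpha\beta$, we have $|f|\le1$ and $|f(u)-f(u')|\le C|u-u'|^\beta$ on $E$. Assign the value zero to all derivatives of orders $1,\dots,\ell$. This gives an element of Whitney's space $\mathrm{Lip}(\beta,E)$ with bounded norm.

Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4) provides a bounded extension operator from $\mathrm{Lip}(\beta,E)$ to $\mathrm{Lip}(\beta,\mathbb R^m)$. So $f$ extends to a member of $\mathcal H^\beta(L)$, with $L$ independent of $r^Q$. Enlarging $L$ if necessary, and regarding $f$ as constant in $x$, we obtain C1. $\square$
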